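# Confinement of Nonreversible Markov Chains on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

Consider an irreducible finite Markov chain whose underlying graph excludes a fixed minor, for instance a planar graph or a graph on a fixed surface. Neither reversibility nor bounded degree is assumed. If the stationary distribution is uniform on $N$ states, then for every $t$ the states can be divided into blocks of size $O(t^{3/2})$ so that the stationary chain is likely to spend $t$ consecutive steps in one block. It follows that order $N^{2/3}$ steps are necessary to reach stationarity, and that the $k$th smallest singular value of the generator is $O((k/N)^{2/3})$. Planar examples attain these bounds. For a general stationary distribution $\pi$, the bounds hold with $N=1/\max\pi$ and with blocks measured by $N\pi$. The proofs draw streamlines of mean currents on a surface. They use the graph minor structure theorem and a recent separator theorem for region intersection graphs.

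**KEY WORDS:** Nonreversible Markov chains; decay rates; singular values; excluded minors; separators.

## 1. INTRODUCTION

Simple random walk on a connected set of lattice points in a planar convex region needs order (diameter)$^2$ steps to become uniform. Diaconis and Saloff-Coste [8] proved this with Nash inequalities. Their general upper bounds also cover nonreversible chains. Their matching lower bound, and their passage from decay rates back to Nash inequalities, assume reversibility, and their examples show that a chain can be much faster than its symmetrization.

Suppose then that only the graph is given. We may put any transition probabilities on its edges, as long as the uniform distribution is stationary. How fast can the chain be?

Write $\mathsf K_h$ for the complete graph on $h$ vertices. A graph has a $\mathsf K_h$ *minor* if it contains $h$ disjoint connected vertex sets, any two joined by an edge. Planar graphs have no $\mathsf K_5$ minor, and the graphs on any fixed surface exclude some $\mathsf K_h$.

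**Theorem 1.1.** For every $h$ there is $c>0$ with the following property. Let $K$ be an irreducible chain with uniform stationary distribution $\pi$, moving along the edges of an $N$-vertex graph with no $\mathsf K_h$ minor. Then
$$\max_x\|K^t(x,\cdot)-\pi\|_{\rm TV}\ge \tfrac12\qquad\text{for}\quad 1\le t\le cN^{2/3}.$$
In the other direction, there are universal constants $a_1,a_2>0$ and such chains on arbitrarily large planar graphs for which
$$\max_x\|K^t(x,\cdot)-\pi\|_{\rm TV}\le a_1e^{-a_2t/N^{2/3}}\qquad\text{for all } t.$$

Thus the optimal exponent is $2/3$ in every minor-closed class that contains the planar graphs and omits some graph. Theorem 1.1 comes from a description of the chain at all times, which we give next.

Let $K$ be an irreducible Markov kernel on a finite set, with any stationary distribution $\pi$. Its *graph* joins $x\ne y$ when $K(x,y)+K(y,x)>0$. Put
$$N=1/\max_x\pi(x).$$
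In the statements below, $C$ and $c$ are positive constants depending only on $h$.

**Theorem 1.2.** Suppose that the graph of $K$ has no $\mathsf K_h$ minor. For every integer $t\ge1$ and every $\lambda\ge1$, the state space has a partition into blocks $U$ with
$$\pi(U)\le\lambda t^{3/2}/N$$
such that the chain started from $\pi$ satisfies
$$\mathbb P(X_0,\dots,X_t\text{ all lie in one block})\ge1-C\lambda^{-c}.$$

Following [8], let $D(t)=\max_x\|K^t(x,\cdot)/\pi\|_2$ be the decay rate, with the norm taken in $\ell_2(\pi)$. Let $0=\sigma_0\le\sigma_1\le\cdots$ be the singular values of $I-K$ on $\ell_2(\pi)$.

**Corollary 1.1.** Under the hypothesis of Theorem 1.2, for $t,k\ge1$,
$$\sum_x\pi(x)\|K^t(x,\cdot)-\pi\|_{\rm TV}\ge1-C(t^{3/2}/N)^c,\tag{1.1}$$
$$D(t)^2\ge cN/t^{3/2},\tag{1.2}$$
$$\sigma_k\le C(k/N)^{2/3}.\tag{1.3}$$

For simple random walk on a $d$-dimensional box, $D(t)^2$ has order $N/t^{d/2}$ until stationarity is reached. So (1.2) says that no choice of drift makes the kernel decay faster than in dimension three. Chatterjee [3] showed that $1/\sigma_1$ is the time needed for empirical averages to converge. By (1.3), averaging over time does not overcome the bound $N^{2/3}$ either.

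The main step is an inequality that does not involve stationarity. A *transient chain* on a finite graph has an arbitrary initial distribution and a fixed substochastic kernel. At each step it holds, crosses an edge, or dies, and it dies eventually with probability one. Let $n(z)$ be its expected number of visits to $z$.

**Theorem 1.3.** Let $X,X'$ be independent copies of a transient chain on a graph with no $\mathsf K_h$ minor. Then
$$\mathbb P(X\text{ and }X'\text{ visit a common vertex})\le C\Big(\sum_z n(z)^3\Big)^{c}.$$

On an arbitrary graph, the left side is at most $\sum n(z)^2$. Theorem 1.3 replaces this expected number of coincidences of two paths by the expected number for three paths, which can be far smaller.

The reversible theory is well developed. For simple random walk on graphs of bounded degree, the spectral gap is $O(1/N)$ in the plane (Spielman and Teng [17]), on a fixed surface (Kelner [12]), and under an excluded minor (Biswal, Lee and Rao [2]). Kelner, Lee, Price and Teng [13] obtained $O(k/N)$ for the $k$th eigenvalue. Inequality (1.3) is the sharp nonreversible counterpart of these theorems.

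For arbitrary chains, the separator theorem of Alon, Seymour and Thomas [1] and the bottleneck bound show that order $N^{1/2}$ steps are necessary. In Theorem 1.2, separators alone would give blocks of size $t^2$. I have found no better bound for these classes of graphs in the literature. Sharp results exist for special chains. Gerencsér [10] proved that a chain with uniform stationary distribution on a cycle needs order $N^2$ steps. Chatterjee [3, Theorems 2.4 and 2.5] proved by Fourier analysis that the least order of $1/\sigma_1$ for translation-invariant nearest-neighbor walks on a two-dimensional torus with $N$ points is $N^{2/3}$. The lifted chains of [4, 7] gain speed by changing the graph. Example 6b, built in their spirit, shows that small separators and moderate growth do not imply Theorem 1.1.

Section 2 shows that if two paths often meet, then there are many unit flows which, at most vertices, are nearly multiples of one another. Section 3 shows that random streamlines of such flows rarely cross. On a surface this produces an impossible drawing of a complete bipartite graph. Section 4 extends the contradiction to excluded minors and proves Theorem 1.3. Section 5 deduces Theorem 1.2 and Corollary 1.1, and hence the first half of Theorem 1.1. Section 6 contains the examples and the second half.

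We end with notation. We may assume $h\ge5$. Two vertex sets *touch* if they intersect or are joined by an edge. A *flow* $\beta$ is an antisymmetric real function on oriented edges. We write $\beta_z$ for the vector of its values on the edges leaving $z$, and $\|\cdot\|$ without a subscript for the sum of absolute values. A *unit flow* from $x$ to $y$ has net outflow $1$ at $x$, $-1$ at $y$, and $0$ elsewhere. A path $X$ defines the flow $[X]$ that counts its edge crossings with sign. Surfaces are closed and connected, and need not be orientable.

## 2. GREEN FUNCTIONS AND FLOWS

This section constructs the flows used in the proof of Theorem 1.3. The excluded minor enters only through the first lemma.

### 2.1. Clean Drawings

A *clean drawing* of a graph $\Gamma$ in a graph $G$ assigns a vertex of $G$ to each vertex of $\Gamma$, and a path between the assigned vertices to each edge. Edges with no common endpoint must receive disjoint paths. The use of such drawings to find minors comes from [2].

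**Lemma 2.1.** There is $d_h$ such that, if $\Gamma$ has a clean drawing in a graph with no $\mathsf K_h$ minor, then $\Gamma$ has average degree at most $d_h$.

*Proof.* Let $S$ be $\mathsf K_h$ with every edge subdivided once. By Mader's theorem [15], a graph of sufficiently large average degree contains a subdivision of any given graph. If $\Gamma$ contains a subdivision of $S$, concatenating paths gives a clean drawing of $S$.

Let $Z_{ij}$ be the drawn path from the $i$th branch vertex to the midpoint of the edge $ij$. For $i\ne j$, the paths $Z_{ik}$ and $Z_{jl}$ are disjoint unless $k=j$ and $l=i$. In particular, the $i$th branch vertex is not on $Z_{ji}$. For $i<j$, keep all of $Z_{ij}$, and keep the part of $Z_{ji}$ before it first hits $Z_{ij}$. For each $i$, take the union of the kept parts starting at the $i$th branch vertex. These $h$ sets are connected, disjoint and pairwise adjacent. □

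### 2.2. Level Sets

Let $X=(X_0,\dots,X_\zeta)$ be a transient chain with initial law $\mu$ and kernel $P$. Vertices with $n(z)=0$ are ignored. Put
$$s=\Big(\sum_z n(z)^3\Big)^{1/3},\qquad\text{so that}\quad n(z)\le s.$$

Add a cemetery $\partial$, and set $X_{-1}=X_{\zeta+1}=\partial$. The last vertex $X_\zeta$ has law $\nu(z)=n(z)P(z,\partial)$. Read backwards, $X$ is a transient chain with initial law $\nu$ and kernel
$$\tilde P(z,u)=\frac{n(u)P(u,z)}{n(z)},\qquad \tilde P(z,\partial)=\frac{\mu(z)}{n(z)}.$$

Let $g(x,z)$ be the expected number of visits to $z$ from $x$. Set $\ell_x(z)=g(x,z)/n(z)$ and $\ell_x(\partial)=0$. Then
$$\sum_x\mu(x)\ell_x(z)=1,\qquad \ell_x=\tilde P\ell_x+\frac{\mathbf 1_x}{n(x)},\qquad \mathbb P_x(X_\zeta=z)=\ell_x(z)\nu(z).\tag{2.1}$$
Define $A_x(\Lambda)=\{z:\ell_x(z)>\Lambda\}$.

**Lemma 2.2.** Let $\Lambda,\Lambda'\ge1$.

1. For every $x$, $\ \mathbb P_\mu(X\text{ visits }A_x(\Lambda))\le1/\Lambda$.
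2. For every $x$, $\ \mathbb P_x(X\not\subset A_x(\Lambda),\ X_\zeta\in A_x(\Lambda'))\le\Lambda/\Lambda'$.
3. Suppose the graph has no $\mathsf K_h$ minor, and let $x,y$ be independent with law $\mu$. Then $A_x(\Lambda)$ and $A_y(\Lambda)$ touch with probability at most $8d_h/\Lambda$.

*Proof.* By (2.1), $\ell_x$ evaluated along the reversed path is a nonnegative supermartingale with initial mean one. The maximal inequality gives part 1.

For part 2, write $A=A_x(\Lambda)$ and $A'=A_x(\Lambda')$, and decompose at the last visit outside $A$. The probability equals
$$\sum_{u\notin A}g(x,u)\,\mathbb P_u(X_1,\dots,X_\zeta\in A,\ X_\zeta\in A').$$
Here $g(x,u)\le\Lambda n(u)$. The same decomposition under $\mathbb P_\mu$ therefore bounds the sum by $\Lambda\nu(A')$. Finally $\nu(A')\le1/\Lambda'$ by (2.1).

For part 3 we need a maximum principle. Suppose $f(\partial)=0$ and $f\le\tilde Pf$ except at $x$. Then every component $W$ of $\{f>0\}$ contains $x$. Otherwise $f\le\tilde P(\mathbf 1_Wf)$ on $W$, and iterating gives $f\le0$ there, because the reversed chain dies.

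Now we sample, in the manner of Clarkson and Shor [5]. Take independent points $x_1,\dots,x_k$ with law $\mu$, where $k=\lceil\Lambda/4\rceil+1$. Whenever $A_{x_i}(\Lambda)$ and $A_{x_j}(\Lambda)$ touch, fix equal or adjacent vertices $z,z'$ in the two sets, depending only on $x_i,x_j$. Call $\{i,j\}$ *good* if, in addition,
$$R_{ij}=\sum_{l\ne i,j}\ell_{x_l}$$
is at most $\Lambda$ at both $z$ and $z'$. By (2.1), a touching pair is good with conditional probability at least $1-2(k-2)/\Lambda\ge1/2$.

For a good pair, apply the maximum principle to $\ell_{x_i}-R_{ij}$ and to $\ell_{x_j}-R_{ij}$. This gives a path from $x_i$ to $x_j$ on which
$$\max(\ell_{x_i},\ell_{x_j})>R_{ij}.$$
These inequalities cannot hold at the same vertex for two disjoint pairs. So the good pairs have a clean drawing, and there are at most $d_hk/2$ of them. If $q$ is the probability in part 3, then $\binom k2q/2\le d_hk/2$. Hence $q\le 8d_h/\Lambda$. □

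### 2.3. Nearly Parallel Flows

Conditioning a chain on an event of moderate probability changes its transitions very little on average. We use this in the following form.

**Lemma 2.3.** Let $f$ be a square integrable function of the path of a transient chain. Put
$$w(z)=\mathbb E[f\cdot\#\{\text{visits to }z\}],\qquad q(z,u)=\mathbb E[f\cdot\#\{\text{steps from }z\text{ to }u\}],$$
where $u=\partial$ is allowed. Then
$$\sum_z\frac{\|q(z,\cdot)-w(z)P(z,\cdot)\|^2}{n(z)}\le\mathbb Ef^2.$$

*Proof.* Let $b(z)$ be the norm in the numerator and $S$ the whole sum. Let $\varphi(z,u)$ be $b(z)/n(z)$ times the sign of $q(z,u)-w(z)P(z,u)$. Consider the sum of martingale differences
$$M=\sum_{i=0}^{\zeta}\Big(\varphi(X_i,X_{i+1})-\sum_uP(X_i,u)\varphi(X_i,u)\Big).$$
Then $\mathbb E[fM]=S$ and $\mathbb EM^2\le\sum_z n(z)(b(z)/n(z))^2=S$. The Cauchy–Schwarz inequality finishes the proof. □

Let $F_z$ be the vector $P(z,u)-\tilde P(z,u)$, indexed by the neighbors $u$ of $z$.

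**Proposition 2.1.** Given $h$ and $m$, there is $C_0$ with the following property. Consider a transient chain on a graph with no $\mathsf K_h$ minor, two independent copies of which touch with probability at least $p>0$. Put $B=(2/p)^{C_0}$, and assume $s<1/B$.

Then there are $2m$ vertices $x_1,\dots,x_m,y_1,\dots,y_m$, called *roots*, and a set $A_v\ni v$ for each root $v$, such that no two of these sets touch. Further, for each pair $(x,y)=(x_i,y_j)$ there is a unit flow $\beta$ from $x$ to $y$ such that:

1. $\beta_z=0$ if $z\in A_v$ for a root $v\ne x,y$.
2. For $z\notin A_x\cup A_y$, we have $\|\beta_z\|\le Bn(z)$ and $\beta_z=w(z)F_z+r_z$, where $w(z)$ is real and
$$\sum_{z\notin A_x\cup A_y}\|r_z\|^2/n(z)\le B.$$

*Proof. Step 1: the laws of the endpoints overlap.* Put $\Lambda_1=16d_h/p$ and $\Lambda_2=8\Lambda_1/p$. By part 3 of Lemma 2.2,
$$p\le p/2+2\,\mathbb P(X\not\subset A_{X_0}(\Lambda_1)).$$
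Part 2 now gives $\mathbb P(\ell_{X_0}(X_\zeta)\le\Lambda_2)\ge p/8$.

Let $\ell'_x=\ell_x\mathbf 1_{\{\ell_x\le\Lambda_2\}}$, and define
$$o(x,y)=\sum_z\nu(z)\min(\ell_x(z),\ell_y(z))\ \ge\ \Lambda_2^{-1}\sum_z\nu(z)\ell'_x(z)\ell'_y(z).$$
For independent $x,y$ with law $\mu$, the Cauchy–Schwarz inequality gives $\mathbb E\,o(x,y)\ge(p/8)^2/\Lambda_2$. Call this last number $2\kappa$. Since $o\le1$, we have $o(x,y)\ge\kappa$ with probability at least $\kappa$.

*Step 2: choice of roots.* Choose the $2m$ roots independently from $\mu$. Two applications of Jensen's inequality show that all $m^2$ overlaps $o(x_i,y_j)$ are at least $\kappa$ with probability at least $\kappa^{m^2}$.

Put $A_v=A_v(\Lambda)$, where
$$\Lambda=40m^2(d_h+m/\kappa)\,\kappa^{-m^2}.$$
For two of the sampled roots $v,v'$, the sets $A_v,A_{v'}$ touch with probability at most $8d_h/\Lambda$. By part 1 of Lemma 2.2, the inequality
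$$\mathbb P_v(X\text{ visits }A_{v'})\le\kappa/(8m)\tag{2.2}$$
fails with probability at most $8m/(\kappa\Lambda)$. Thus we can fix roots for which all the overlaps are at least $\kappa$, no two sets touch, and (2.2) always holds. Take $C_0$ so large that $\Lambda\le B$. Then $\ell_v(v)\ge1/s>\Lambda$, so $v\in A_v$.

*Step 3: the flows.* Fix $(x,y)=(x_i,y_j)$. Couple a path $X$ from $x$ and a path $Y$ from $y$ so that they have the same last vertex with probability at least $\kappa$. Let $E$ be the event that they do, and that neither visits $A_v$ for a root $v\ne x,y$. By (2.2), $\mathbb P(E)\ge\kappa/2$. Set
$$\beta=\mathbb E\big([X]-[Y]\ \big|\ E\big).$$
This is a unit flow from $x$ to $y$ with property 1.

It suffices to check property 2 separately for the two terms. The first is $\mathbb E_x(f\,[X])$ for some $f$ with $0\le f\le2/\kappa$. Define $w,q$ as in Lemma 2.3 for the chain started at $x$. The flow from $z$ to $u$ is $q(z,u)-q(u,z)$. For $z\notin A_x$ we have $g(x,z)\le\Lambda n(z)$, so the norm of the flow at $z$ is at most $2w(z)\le4\Lambda n(z)/\kappa$.

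For $z\ne x$, the reversal of the chain started at $x$ has kernel $\tilde P_x(z,u)=\tilde P(z,u)\ell_x(u)/\ell_x(z)$. Lemma 2.3, applied forwards and backwards, gives
$$\sum_{z\notin A_x}\frac{\|q(z,\cdot)-w(z)P(z,\cdot)\|^2+\|q(\cdot,z)-w(z)\tilde P_x(z,\cdot)\|^2}{n(z)}\le\frac{8\Lambda}{\kappa^2}.\tag{2.3}$$

It remains to replace $\tilde P_x$ by $\tilde P$. Put $\bar\ell=\min(\ell_x,\Lambda)$. For $z\notin A_x$ we have $\tilde P\ell_x(z)=\ell_x(z)\le\Lambda$. Hence, with sums including $\partial$,
$$\begin{aligned}w(z)\|\tilde P_x(z,\cdot)-\tilde P(z,\cdot)\|&\le\frac{4n(z)}\kappa\sum_u\tilde P(z,u)(\ell_x(z)-\ell_x(u))_+\\&\le\frac{4n(z)}\kappa\sum_u\tilde P(z,u)\,|\bar\ell(z)-\bar\ell(u)|.\end{aligned}$$
Along the reversal of the original chain, $\bar\ell$ is a supermartingale with values in $[0,\Lambda]$, ending at zero. The expected sum of its squared increments is therefore at most $2\Lambda^2$. That is,
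$$\sum_{z,u}n(z)\tilde P(z,u)(\bar\ell(z)-\bar\ell(u))^2\le2\Lambda^2.$$
Consequently
$$\sum_{z\notin A_x}\frac{w(z)^2\|\tilde P_x(z,\cdot)-\tilde P(z,\cdot)\|^2}{n(z)}\le\frac{32\Lambda^2}{\kappa^2}.\tag{2.4}$$
Both $\Lambda$ and $1/\kappa$ are bounded by fixed powers of $2/p$. So (2.3) and (2.4) give property 2 when $C_0$ is large. □

The vector $F_z$ is the same for all $m^2$ flows. The next section converts this into the absence of crossings.

## 3. STREAMLINES

This section turns a unit flow on an embedded graph into a random simple curve. The construction is a discrete form of the classical description of a planar flow by the level lines of its stream function.

Let $H$ be a finite graph embedded in a surface $\Sigma$, with parallel edges allowed. Thicken its vertices to disjoint discs and its edges to disjoint bands. Identify each disc with a round disc and each band with a rectangle. Let $\beta$ be a unit flow between two vertices $\hat x,\hat y$ of degree one. Give the cross-section of each band $e$ the uniform measure of total mass $|\beta(e)|$.

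At every other vertex $z$, choose a sign $\varepsilon_z=\pm1$. Orient the boundary circle of its disc, and define a continuous function $\Theta_z$ on this circle as follows. It is constant between bands, and along the end of each band it changes linearly by the outflow through that band. The outflows sum to zero, so $\Theta_z$ is well defined up to a constant.

For each real $a$, and each proper arc that is a component of $\{\varepsilon_z\Theta_z>a\}$, draw the chord joining the ends of the arc. We ignore the finitely many values of $a$ taken at the corners of bands. The arcs are nested or disjoint, so the chords are disjoint. Each chord joins an incoming band to an outgoing band, and the resulting matching preserves measure. Give the set of chords the measure $da$, counting each component once. Its total mass is $\|\beta_z\|/2$.

Start at a uniform point in the cross-section of the band at $\hat x$. Follow bands at a constant transverse coordinate, and follow chords across discs. The map from one cross-section point to the next is injective and preserves measure, and its range misses the first band. The successive images of the first cross-section are therefore disjoint. This has three consequences.

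- Since the total measure is finite, the curve almost surely reaches $\hat y$.
- The expected number of chords it uses from any set of chords is at most the measure of that set.
- The curve is simple, and different starting points give disjoint curves.

Join its ends by radii to the centers of the discs of $\hat x$ and $\hat y$. We call the result a *streamline* of $\beta$.

Independent streamlines of two flows almost surely use different transverse coordinates in each band. They can then meet only inside discs, and only at finitely many points.

**Lemma 3.1.** Let $\beta,\beta'$ be two such flows, and let $z$ be an end of neither. Suppose that
$$\beta_z=wF+r,\qquad\beta'_z=w'F+r',$$
and that the signs at $z$ satisfy $\varepsilon w\ge0$ and $\varepsilon'w'\ge0$. Then independent streamlines meet in the disc of $z$ with probability at most
$$(\|\beta_z\|+\|\beta'_z\|)(\|r\|+\|r'\|).$$

*Proof.* By symmetry, assume $|w|=\theta|w'|$ with $0\le\theta\le1$. Write $\Psi=\varepsilon\Theta_z$ and $\Psi'=\varepsilon'\Theta'_z$. The increments of $\Psi-\theta\Psi'$ across the bands are the coordinates of $\varepsilon r-\theta\varepsilon'r'$. Its oscillation is thus at most $\eta=\|r\|+\|r'\|$.

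Fix a chord of $\beta'$, with arc $I'$. Suppose it is crossed by a chord of $\beta$ with arc $I$ and level $a$. Then an endpoint $u'$ of $I'$ lies in $I$, and an endpoint $u$ of $I$ lies in $I'$. So $\Psi(u')>a=\Psi(u)$ and $\Psi'(u)>\Psi'(u')$. It follows that
$$0<\Psi(u')-a\le\theta\big(\Psi'(u')-\Psi'(u)\big)+\eta\le\eta.$$
There are two choices of $u'$, and $I$ is determined by $u'$ and $a$. The chords crossing the fixed chord therefore have measure at most $2\eta$. Integrating over the chords of $\beta'$ bounds the expected number of crossings by $\eta\|\beta'_z\|$. □

The second estimate says that a streamline seldom comes next to a given unused vertex, except where the flow is large. The bound does not depend on the degree of that vertex.

**Lemma 3.2.** Let $o$ be a vertex with $\beta_o=0$, and let $\eta>0$. Let $L$ be a set of neighbors of $o$, other than $\hat x,\hat y$, such that $\|\beta_v\|\le\eta$ for all $v\in L$. A streamline enters the disc of some vertex of $L$ with probability at most $C_\Sigma\,\eta$.

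*Proof.* Call this probability $q$. Take $k=\lfloor1/\eta\rfloor+1$ independent streamlines of $\beta$, all with the same signs. They are disjoint apart from their ends. Call one of them *exposed* if it visits a vertex of $L$ that none of the others visits. A streamline visits a given vertex of $L$ with probability at most $\eta/2$. So each is exposed with probability at least $q/2$.

Join the center of $o$ to each exposed streamline, through the band and disc of a vertex of $L$ that only this streamline visits. If $j$ streamlines are exposed, we obtain an embedding of the complete bipartite graph $\mathsf K_{3,j}$ in $\Sigma$, with $\hat x,\hat y,o$ on one side. Euler's formula gives $j\le2e+2$, where $e$ is the Euler genus of $\Sigma$. Hence $kq/2\le2e+2$. □

## 4. EXCLUDED MINORS

This section proves Theorem 1.3. We first treat graphs that are embedded in a surface apart from a few thin strips. The structure theorem then reduces the general case to this one.

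### 4.1. Surfaces with Vortices

A *path decomposition* of a graph is a sequence of vertex sets, called *bags*, such that each edge lies in a bag and each vertex belongs to a nonempty interval of bags.

Say that $G$ is *$\alpha$-almost embedded* in $\Sigma$ if it is the union of a graph $G_0$ embedded in $\Sigma$ and at most $\alpha$ pairwise disjoint graphs, called *vortices*, of the following kind. The vortices are assigned disjoint open discs that avoid $G_0$. Each vortex meets $G_0$ in vertices $v_1,\dots,v_k$ lying in this order on the boundary of its disc. It has a path decomposition $Y_1,\dots,Y_k$ with $v_i\in Y_i$ and $|Y_i|\le\alpha$.

Such a graph has no $\mathsf K_{h'}$ minor for some $h'$ depending only on $\Sigma$ and $\alpha$; see Joret and Wood [11].

**Proposition 4.1.** Two independent copies of a transient chain on a graph $\alpha$-almost embedded in $\Sigma$ touch with probability at most $Cs^c$. Here $C,c>0$ depend only on $\Sigma$ and $\alpha$.

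*Proof.* Add edges so that every bag is a clique. The graph remains $\alpha$-almost embedded. Let $p$ be the touching probability. Choose $h$ so that $\mathsf K_h$ does not embed in $\Sigma$, and choose $m>d_h$. Let $B$ be given by Proposition 2.1 for $h'$ and $m$. It is enough to bound $Bs$ below by a positive constant. We may assume $Bs<1$, and take the roots and flows of that proposition.

*Moving the flows to the surface.* Form $H$ from $G_0$ by drawing, in the disc of each vortex, a new path $v_1\cdots v_k$ and a new vertex $o$ joined to all the $v_i$. Put $\phi(z)=z$ for $z\in G_0$. For any other vertex $z$, put $\phi(z)=v_i$ for some bag $Y_i$ containing $z$.

Reroute each vortex edge $zu$ that is not in $G_0$ along the new path from $\phi(z)$ to $\phi(u)$. The intervals of bags containing $z$ and $u$ overlap. So, for every $v_i$ on this route, $Y_i$ contains $z$ or $u$. Finally attach a pendant vertex $\hat v$ to $\phi(v)$ for every root $v$.

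The flow $\beta$ from $x$ to $y$ becomes a unit flow $\hat\beta$ on $H$ from $\hat x$ to $\hat y$. It vanishes at each $o$. It agrees with $\beta$ at vertices outside the vortices, other than $x$ and $y$. If $Y_i$ misses $A_x\cup A_y$, then
$$\|\hat\beta_{v_i}\|\le3\sum_{z\in Y_i}\|\beta_z\|\le3\alpha Bs.\tag{4.1}$$

Draw independent streamlines of the $m^2$ flows. At a vertex outside the vortices and outside $A_x\cup A_y$, use the sign of $w(z)$. Elsewhere use any sign. Consider two flows $\beta,\beta'$ whose four roots are distinct.

*Meetings at a vortex.* By (4.1) and Lemma 3.2, except with probability $CBs$, each of the two streamlines visits $v_i$ only if $Y_i$ meets the set of one of its own roots. Bags are cliques, and the sets of different roots do not touch. So, outside this exceptional event, no $v_i$ is visited by both streamlines.

*Meetings elsewhere.* At a vertex in one of the four root sets, one of the two flows vanishes. For the remaining vertices, Lemma 3.1 bounds the probability of a meeting by
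$$2B\sum_z n(z)(\|r_z\|+\|r'_z\|)\le4B\Big(\sum_z n(z)^3\Big)^{1/2}B^{1/2}=4(Bs)^{3/2}.\tag{4.2}$$

Thus, if $Bs$ is below a small constant, there is an outcome in which any two streamlines with four distinct roots are disjoint. The union of all the streamlines is a finite graph embedded in $\Sigma$, so it has no $\mathsf K_h$ minor. It contains a clean drawing of $\mathsf K_{m,m}$, which contradicts Lemma 2.1. □

The cube in Theorem 1.3, and with it the exponent $2/3$, comes from the Cauchy–Schwarz inequality in (4.2).

### 4.2. The Structure Theorem

A *separation* of $G$ is a pair $(S,T)$ of vertex sets covering all vertices, with no edge between $S\setminus T$ and $T\setminus S$. Its *order* is $|S\cap T|$. A *tangle* of order $\theta$ selects one of $(S,T)$ and $(T,S)$ for each separation of order less than $\theta$. The first set of a selected pair is called *small*, and no three subgraphs induced by small sets may have union $G$.

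The next result is due to Robertson and Seymour [16, (3.1)]. We use the formulation by near-embeddings in [9].

**Theorem 4.1.** For each $h\ge5$ there are integers $\alpha$ and $\theta>3\alpha+3$ with the following property. Let $G$ have no $\mathsf K_h$ minor, and let a tangle of order $\theta$ be given. There are a set $Z$ of at most $\alpha$ vertices, a surface $\Sigma$ in which $\mathsf K_h$ does not embed, and an edge-disjoint decomposition $G-Z=G_0\cup G_1\cup\dots\cup G_q$ such that:

1. $G_0$ is embedded in $\Sigma$ and avoids disjoint open discs $D_1,\dots,D_q$. It meets the boundary of $D_j$ exactly in the vertices it shares with $G_j$. Two different $G_j$ share only vertices of $G_0$.
2. Each $G_j$ with $j\ge1$ is either a *cell*, sharing at most three vertices with $G_0$, or one of at most $\alpha$ pairwise disjoint *large pieces*. A large piece meeting $G_0$ in $v_1,\dots,v_k$, in order around its disc, has a path decomposition $Q_1,\dots,Q_k$ with $v_i\in Q_i$ and $|Q_i\cap Q_{i+1}|\le\alpha$.
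3. If $Q$ is one of these bags or the vertex set of a cell, then no selected separation $(S,T)$ with $Z\subset S\cap T$ has $T\subset Q\cup Z$.

For given $h$, only finitely many surfaces can occur.

### 4.3. Proof of Theorem 1.3

Let $p$ be the meeting probability. We must show that $p\le Cs^c$.

*Step 1: passing to an extremal set.* For a vertex set $U$, kill the chain when it is first outside $U$. Let $M(U)$ be the probability that two independent killed paths meet. Then $M(U)\le\mu(U)^2$.

Among sets with $\mu(U)>0$, choose one maximizing $M(U)/\mu(U)^{3/2}$. The maximum is at least $p$, so $\mu(U)\ge p^2$. The killed chain, conditioned to start in $U$, has meeting probability at least $p$. Its value of $s$ is at most $p^{-2}$ times the original one. It therefore suffices to prove the bound for this chain. After renaming, maximality gives
$$M(U)\le p\,\mu(U)^{3/2}\qquad\text{for every }U.\tag{4.3}$$
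We may also assume $s\le p^2/(100\theta)$, since otherwise the bound holds.

*Step 2: the tangle.* Let $(S,T)$ have order less than $\theta$, with $a=\mu(S\setminus T)\le b=\mu(T\setminus S)$. A path visits $S\cap T$ with probability at most $\theta s$. By (4.3),
$$p\le2\theta s+p(a^{3/2}+b^{3/2})\le2\theta s+p(1-a/4).$$
Thus $a\le8\theta s/p$. A path therefore visits $S$ with probability at most $a+\theta s\le p/10$.

Call a side small if it is visited with probability at most $p/10$. Three such sets cannot contain all vertices. So this defines a tangle of order $\theta$, and we apply Theorem 4.1.

*Step 3: removing the interiors.* For a cell $Q$, let $Y(Q)$ be its set of vertices in $G_0$. For a bag, put
$$Y(Q_i)=\{v_i\}\cup(Q_i\cap Q_{i-1})\cup(Q_i\cap Q_{i+1}),$$
where missing bags are empty. In either case, $Y(Q)\cup Z$ has fewer than $\theta$ vertices and separates the *interior* $Q\setminus Y(Q)$ from the rest of $G$. By part 3 of Theorem 4.1, $Q\cup Z$ is the small side. So each $Q$ is visited with probability at most $p/10$.

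Let $G^+$ be the union of $G_0$ and cliques on all the sets $Y(Q)$. The clique of a cell can be drawn in its disc. The sets $Y(Q_i)$ of a large piece are the bags of a vortex. Hence $G^+$ is $(2\alpha+1)$-almost embedded in $\Sigma$.

Kill the chain on entering $Z$, and record only its visits to $G^+$. Conditioned on being nonempty, this record is a transient chain on $G^+$.

Suppose that two paths avoid $Z$ and meet. If they meet at a vertex of $G^+$, their records meet. If they meet in the interior of some $Q$, then either both visit the clique $Y(Q)$, or one spends its whole life in that interior. The probability that one path lives in a single interior and the other visits that interior is at most $2p/10$. The records are therefore nonempty and touch with probability at least
$$p-2\alpha s-p/5\ge p/2.$$
Conditioning on a nonempty record multiplies the expected numbers of visits by at most $2/p$. Proposition 4.1 now gives $p/2\le C(2s/p)^c$. This proves the theorem. □

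## 5. BLOCKS, DECAY RATES AND SINGULAR VALUES

This section derives Theorem 1.2 by repeatedly splitting the state space. Each split uses the following separator theorem. It was stated by Lee [14]. A gap was later found in that argument, and a proof is given by Davies, Rzążewski, Spalding-Jamieson and Walczak [6].

**Theorem 5.1.** Consider a list of at least two connected vertex sets in a graph with no $\mathsf K_h$ minor, with repetitions allowed. Suppose that $e$ pairs in the list intersect. Then one can delete at most $C\sqrt e$ members so that each component of the intersection graph of the rest contains at most two thirds of the list. Here $C$ depends only on $h$.

*Proof of Theorem 1.2.* Put $\rho=t^{3/2}/N$. Let $m(U)$ be the probability that a stationary path of $t$ steps lies in $U$. Let $M(U)$ be the probability that two independent such paths both lie in $U$ and meet.

Start the chain from $\pi(\cdot\mid U)$. Kill it when it leaves $U$, and also independently with probability $1/(2t)$ at each step. This transient chain has $n(z)\le2t\pi(z)/\pi(U)$, so
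$$\sum_z n(z)^3\le8(\rho/\pi(U))^2.$$
The independent killing spares the first $t$ steps with probability at least $1/2$. Theorem 1.3 therefore gives
$$\sqrt{M(U)}\le C\pi(U)(\rho/\pi(U))^c.\tag{5.1}$$

We claim that $U$ has a partition with two properties.

- The paths that lie in $U$ but in no single class have total probability at most $C\sqrt{M(U)}$.
- Each class $U'$ satisfies $m(U')\le\frac23m(U)+C\sqrt{M(U)}$.

To see this, list $\lfloor L\,\mathbb P(\gamma)\rfloor$ copies of the vertex set of each $t$-step path $\gamma$ in $U$. At most $L^2M(U)$ pairs intersect. Apply Theorem 5.1. Take the union of each remaining component as a class, and make all other vertices of $U$ singletons. A path lying in no class has had all its copies deleted. The surviving copies of the paths in one class belong to one component. Some partition occurs for infinitely many $L$. Dividing by $L$ and passing to the limit proves the claim.

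Start with the whole state space, and treat each current set $U$ as follows.

1. If $\pi(U)\le\lambda\rho$, make $U$ a block.
2. Otherwise, if $m(U)<\pi(U)/2$, set $U$ aside.
3. Otherwise, split $U$ by the claim and treat each class in the same way.

In the third case $m(U)>\lambda\rho/2$. By (5.1), the error term in the claim is then at most
$$C_1\,m(U)(\rho/m(U))^c.\tag{5.2}$$
We may assume that $\lambda$ is large, since for bounded $\lambda$ the partition into singletons proves the theorem with a larger $C$. Then (5.2) is at most $m(U)/12$. So every class has $m(U')\le\frac34m(U)$, and the procedure stops.

Charge the loss (5.2) to the paths in $U$, at rate $C_1(\rho/m(U))^c$. Along the nested sets containing a given path, $m(U)$ decreases geometrically, and it exceeds $\lambda\rho/2$ at every split. The total rate is thus at most $C\lambda^{-c}$. Summing over the final sets, we obtain
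$$\sum_U(\pi(U)-m(U))\le C\lambda^{-c}.$$

Finally, break each set that was set aside into singletons. This loses at most $m(U)<\pi(U)-m(U)$, so it at most doubles the total loss. A singleton has measure at most $1/N\le\lambda\rho$. □

*Proof of Corollary 1.1.* Let $U(x)$ be the block containing $x$. Testing total variation on $U(x)$ shows that the left side of (1.1) is at least $1-C\lambda^{-c}-\lambda\rho$. For $\rho<1$ take $\lambda=\rho^{-1/2}$. For $\rho\ge1$ there is nothing to prove. This also gives the first half of Theorem 1.1.

Now fix $\lambda$, depending only on $h$, so that the probability in Theorem 1.2 is at least $9/10$. By the Cauchy–Schwarz inequality,
$$D(t)^2\ge\sum_x\pi(x)\frac{K^t(x,U(x))^2}{\pi(U(x))}\ge\frac{(9/10)^2}{\lambda\rho}.$$
This is (1.2).

For (1.3), let $R=t^{-1}\sum_{i<t}K^i$ and $e_U=\mathbf 1_U/\sqrt{\pi(U)}$. The numbers $a_U=\langle e_U,Re_U\rangle$ lie in $[0,1]$, and $\sum_U\pi(U)a_U\ge9/10$. The blocks with $a_U\ge4/5$ thus carry at least half the mass. So their number $J$ is at least $1/(2\lambda\rho)$.

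Compress $(R+R^*)/2$ to the span of these $e_U$. Its eigenvalues are at most one and sum to at least $4J/5$. At least $J/2$ of them are therefore at least $1/2$. On the corresponding subspace $\|Rf\|_2\ge\|f\|_2/2$, and so
$$\|(I-K)Rf\|_2=t^{-1}\|(I-K^t)f\|_2\le\frac4t\|Rf\|_2.$$
Thus $I-K$ has at least $N/(4\lambda t^{3/2})$ singular values that are at most $4/t$.

Take $t=\lfloor(N/(8\lambda k))^{2/3}\rfloor$. If $t\ge1$, this gives $\sigma_k\le4/t$ and hence (1.3). If $t=0$, use $\sigma_k\le2$. □

**Remark 5.1.** The lower bound on mixing does not need Theorem 5.1, and it has a stronger form when $\pi$ is not uniform. Fix an integer $m>d_h+1$. Suppose the distance to stationarity at time $t$ is at most $m^{-4}/4$ from every state.

Choose $m$ independent points from $\pi$. Join each pair by a $t$-step path of the chain conditioned on these endpoints, or by any path if the conditioning is impossible. Each joining path is within $m^{-4}/4$ of a stationary path in total variation, and the paths of disjoint pairs are independent. By Lemma 2.1, two such paths must meet. So two independent stationary paths meet with probability at least $m^{-4}/2$. Theorem 1.3, with killing probability $1/(2t)$, gives
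$$t\ge c\Big(\sum_x\pi(x)^3\Big)^{-1/3}.$$

## 6. EXAMPLES

The first example shows that the exponents cannot be improved, even in the plane. The second shows that an excluded minor cannot be replaced by small separators.

**Example 6a. A cylinder with drift.** Let $w\ge2$ and $L=w^2$. Let $W$ be the walk on $\{1,\dots,w\}$ that moves to each neighbor with probability $1/4$ and otherwise holds. Its eigenvalues are $\cos^2(\pi b/2w)$ for $0\le b<w$, and its normalized eigenfunctions are bounded by $\sqrt2$. Hence, for $t\ge2L$,
$$|wW^t(j,j')-1|\le2\sum_{b\ge1}e^{-2b^2}<\tfrac12.\tag{6.1}$$

On $\mathbb Z_L\times\{1,\dots,w\}$, toss a fair coin at each step. On heads add one to the first coordinate, and on tails move the second coordinate by $W$. The graph is planar, and the stationary distribution is uniform on $N=w^3$ states.

The operator $I-K$ is normal. Its eigenvalues are
$$\tfrac12(1-e^{2\pi ia/L})+\tfrac12\sin^2(\pi b/2w),\qquad -L/2<a\le L/2,\quad 0\le b<w.$$
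Each has modulus at least $\max(|a|,b^2)/(2w^2)$. For $u\ge1$, at most $6u^{3/2}$ pairs satisfy $\max(|a|,b^2)\le u$. Therefore
$$\sigma_k\ge\tfrac12\big(k/(6N)\big)^{2/3},$$
and (1.3) is sharp for all $k$ at once.

To obtain convergence at a fixed time, attach a pendant vertex to every state. From either end of a pendant edge, cross it with probability $1/L$. Otherwise, move as before on the cylinder, and hold at a pendant vertex. The graph is still planar, and the stationary distribution is uniform on $N=2w^3$ states.

Consider first the chain without pendant vertices. With probability at least $1/4$, its first $4L$ tosses include $2L$ tails and its next $2L$ tosses include $L$ heads. During the latter tosses the first coordinate then takes every value. By (6.1), the chain visits any given state by time $6L$ with probability at least $1/(8w)$.

From any start, the new chain reaches the cylinder within $L$ steps with probability at least $1/2$. It can then travel to a given state, cross the pendant edge there, and wait. So it is at any given pendant vertex at time $8L$ with probability at least
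$$\frac12\cdot\frac1{8w}\cdot\frac1L\Big(1-\frac1L\Big)^{8L}\ge\frac cN,$$
with $c$ universal. All rows of the $8L$-step kernel thus share a fixed positive amount of mass, and total variation contracts by a fixed factor every $8L$ steps. Since $L=(N/2)^{2/3}$, this completes the proof of Theorem 1.1.

Taking $t$ to be a large multiple of $L$ shows that $3/2$ cannot be lowered in Theorem 1.2 or in (1.2). Together with Remark 5.1, it also shows that no power $q>3$ can replace the cube in Theorem 1.3, since here $\sum n(z)^q$ has order $w^{3-q}$.

**Example 6b. Three layers.** Let $w\ge4$ be even, and consider the box $\{1,\dots,w\}^2\times\{1,2,3\}$. In the first layer, pair consecutive rows to form directed cycles of length $2w$. In the second layer, do the same with columns. The chain moves to each adjacent layer with probability $1/w$. Otherwise it follows its cycle, or holds if it is in the third layer. This is a nearest-neighbor chain with uniform stationary distribution.

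From any start, it reaches the first layer within $2w$ steps with probability bounded below. It can then run to a prescribed column, change layers, run to a prescribed position, and change layers again. It is therefore at any given point of the third layer at time $7w$ with probability at least $c/w^2$. So it mixes in $O(w)=O(N^{1/2})$ steps.

This graph has the volume growth of a square, and separators of the same order of size. Its simple random walk needs order $w^2$ steps, as on the square. What distinguishes it is that one stream can pass over another.

**Remark 6.1.** The constants in Theorems 1.2 and 1.3 come from the structure theorem and from the choice of roots in Proposition 2.1. The best dependence on $h$, and the best exponent $c$ in these two theorems, are not determined here.
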